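# Uncoded Storage Is Optimal for Computation Broadcast with Record-Wise Non-Linear Demands and Many Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-user computation broadcast when the side information is designed before the demands are known. A master node holds $N$ independent uniform datasets of length $n$ over $\mathbb F_q$, viewed as $n$ records of $N$ symbols. The users store arbitrary functions of all the data, of total size $\sigma$ times the size of the data. Each user then demands one function value per record, and the function may differ from record to record. For fixed $K$ and $q$, we prove that the optimal worst-case broadcast rate converges, as $N\to\infty$, to the piecewise-linear curve through the points $(j,\frac{K-j}{j+1})$. Uncoded storage with Maddah-Ali–Niesen delivery attains this curve. The converse places no structural restriction on storage, encoding or decoding, and it needs only polynomial demands of bounded degree for any given accuracy. The same limit holds when each user applies a single function to all records, provided that $n\to\infty$ with $\log n=o(N)$.

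## I. Introduction

A broadcast link can serve several computations at once if the receivers hold suitable side information. In many systems this side information is stored in advance, before anyone knows which functions will be needed. The designer must then choose between storing raw data and storing coded data, and the choice must work for non-linear demands.

### A. Motivation and Contributions

Deylam Salehi, Kizhakke Purakkal and Malak [1] bound the broadcast rate for non-linear demands when the side information is given. They end by asking about storage design, with side information consisting of functions of the datasets and with unequal storage capacities. Wan et al. [9] likewise leave non-linear demands and coded storage open.

The difficulty is the converse, which must cover storage that mixes all the data non-linearly. The genie-aided bound used in [1] is too weak for this purpose (Example 3). Our contributions are as follows.

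- For independent uniform data and record-wise demands, we determine the optimal tradeoff between total storage and broadcast rate as $N\to\infty$, for every $K$ and $q$ (Theorem 1). In this limit, neither coded storage nor an unequal division of the storage budget lowers the rate.
- We strengthen the genie-aided bound for these demands and large $N$. That bound stops counting a record once a group of users can jointly decode it. Ours keeps counting the record as long as the group splits into two parts, neither of which can decode it (Proposition 2).
- We prove a storage inequality and an inequality for access structures that together make this bound tight (Propositions 1 and 3).

Our demands may vary across records, whereas those of [1] do not. Corollary 1 covers demands that do not vary, for block lengths subexponential in $N$.

### B. State of the Art

**Computation broadcast:** For given linear side information and linear demands, the capacity is known for two users [3] and three users [4]. For non-linear demands, [1] and its extended version [2] give graph-based achievable rates and several converses. These works do not optimize the side information.

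**Coded caching:** If each user demands one dataset, our model becomes that of Maddah-Ali and Niesen [5]. For $N\ge K$, their scheme is optimal among schemes with uncoded storage [6], [7]. For unrestricted storage and large $N$, Yu, Maddah-Ali and Avestimehr [8] prove optimality within a factor of $2$. They obtain the exact limit when $\sigma\le1$ or $\sigma\ge\lceil (K-3)/2\rceil$, which covers $K\le5$. Their converse also applies to our larger demand class and is the closest earlier result. For this class, we close the gap for all $K$ and $\sigma$.

**Cache-aided function retrieval:** For scalar linear demands, [9] gives a scheme that is optimal under uncoded storage and within a factor of about $2$ in general. Matrix products are treated in [10].

**Related techniques:** We average an acyclic bound [11] over user orders, as in [6], [7]. We apply Han's inequality [12] conditionally, as in multilevel diversity coding [13]. Lemma 1 uses the standard trace method and is a many-record relative of lower bounds for two-query locally decodable codes [14]. Covering by two unqualified sets is familiar from secure computation [15]. Example 3 reflects a known gain of coding for random access in DNA storage [16].

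## II. System Model

The master node holds datasets $(X_{j,t})_{t\in[n]}$, $j\in[N]$, whose symbols are independent and uniform over $\mathbb F_q$. We call $X_t=(X_{1,t},\dots,X_{N,t})$ the $t$-th *record*, and write $X_T=(X_t)_{t\in T}$ and $X=X_{[n]}$. Entropies are in $q$-ary units.

**Definition 1 (Code).** User $i\in[K]$ first stores $S_i=\phi_i(X)$, where $\phi_i$ is any function with at most $q^{\mu_i nN}$ values. The *total storage* is $\sigma=\sum_i\mu_i$. Next, a *record-wise demand* $f=(f_{i,t})$, with $f_{i,t}:\mathbb F_q^N\to\mathbb F_q$, is announced to everyone. The master broadcasts a message $M$, a function of $(f,X)$ with at most $q^{nR}$ values. From $(f,M,S_i)$, user $i$ estimates $(f_{i,t}(X_t))_{t\in[n]}$. An error occurs if any estimate is wrong.

Let $R^*(N,\sigma)$ be the infimum of the rates $R$ achievable with total storage $\sigma$ and with worst-case error probability over $f$ tending to zero as $n\to\infty$. Define

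$$
R_K(\sigma)=\max_{m\in[K]}\Big\{\frac{(K+1)(2m-\sigma)}{m(m+1)}-1\Big\}.\tag{1}
$$

On $[0,K]$, this is the piecewise-linear function with $R_K(j)=\frac{K-j}{j+1}$ at the integers.

We will describe the storage of each record by the groups of users that can decode it.

**Definition 2 (Access structure).** An *access structure* $\mathcal Q$ is a possibly empty family of nonempty subsets of $[K]$ that is closed under taking supersets. Its members are *qualified*. A user $i$ is a *holder* if $\{i\}\in\mathcal Q$. A set $A\subseteq[K]$ is

- *splittable* if it can be partitioned into two unqualified sets, possibly empty;
- *robust* if $A\neq\emptyset$ and $A\setminus\{i\}$ is qualified for every $i\in A$.

Let $A_z$ contain each user independently with probability $z$, and put

$$
c(\mathcal Q)=\mathbf 1\{[K]\in\mathcal Q\}+\int_0^1\frac{P(A_z\text{ is robust})}{z^2}\,dz,\qquad
d(\mathcal Q)=\int_0^1P(A_z\text{ is splittable})\,dz .
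$$

The quantity $c$ will bound the storage spent on a record, and $d$ will bound the rate spent on it.

## III. Computation Broadcast with Designed Storage: Examples

**Example 1 (3-user uncoded storage).** Take three records and let user $i$ store $X_i$, so that $\sigma=1$. For each pair $\{i,j\}$, the master sends $f_{i,j}(X_j)+f_{j,i}(X_i)$. User $i$ computes the second term and subtracts it. The rate is $1=R_3(1)$ for all demands.

**Example 2 (3-user coded storage).** Take two records, with $S_1=X_1$, $S_2=X_2$ and $S_3=X_1+X_2$. Linear demands are met at rate $1$ by sending

$$
f_{3,1}(X_1)+f_{1,2}(X_1+X_2),\qquad f_{3,2}(X_2)+f_{2,1}(X_1+X_2).
$$

The genie-aided bound never exceeds $1$ here, since any two users together know everything. However, $\{2,3\}$ is splittable for record $1$. For general demands, Proposition 2 with the order $(3,2,1)$ gives the lower bound $3/2$ as $N\to\infty$. That rate is achievable even if user $3$ stores nothing.

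**Example 3 (The genie-aided bound is not enough).** Over $\mathbb F_3$, let six users store

$$
X_1,\quad X_1,\quad X_2,\quad X_2,\quad X_1+X_2,\quad X_1+2X_2 .
$$

Repeat this on further pairs of records, using each permutation of the users once. Then $\sigma=3$. Any one user fails to determine $2/3$ of the records, any two fail to determine $1/15$ of them, and any three determine all of them. Hence the genie-aided bound is at most $11/15$ for every order and every demand, whereas $R_6(3)=3/4$.

## IV. $K$-User Computation Broadcast: Achievability and Converse Bounds

**Theorem 1.** *Fix $K$ and $q$.*

*(a) For all $N$, $n$ and $\sigma\in[0,K]$, a code with uncoded storage and $\mu_i=\sigma/K$ meets every record-wise demand without error at rate at most $R_K(\sigma)+K2^K/n$.*

*(b) For $\theta>0$ and $\epsilon\in[0,1)$, there are $D=D(K,\theta)$ and $N_0=N_0(K,q,\theta,\epsilon)$ such that the following holds for all $N\ge N_0$ and $n\geq1$. Let the $f_{i,t}$ be independent uniformly random polynomials of degree at most $D$. Every code with total storage $\sigma$ and average error probability at most $\epsilon$ satisfies*

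$$
R\ge R_K(\sigma)-\theta-\frac1n\log_q\frac1{1-\epsilon}.
$$

*Consequently, $\lim_{N\to\infty}R^*(N,\sigma)=R_K(\sigma)$ for every $\sigma\in[0,K]$.*

*Proof of (a).* We apply the scheme of [5] to function values. For integer $\sigma=j$, take a block of $\binom Kj$ records indexed by the $j$-subsets of $[K]$. User $i$ stores the records whose index contains $i$. For each $(j+1)$-set $A$, the master sends the sum, over $i\in A$, of the value that user $i$ demands from record $A\setminus\{i\}$. Each member of $A$ can compute all terms but its own. The rate is $\binom K{j+1}/\binom Kj=R_K(j)$.

For $j<\sigma<j+1$, divide the records proportionally between the schemes for $j$ and $j+1$. Rounding down to whole blocks leaves at most $2^K$ records, whose demanded values are sent directly. ∎

The rest of this section proves (b). Let $\alpha,\delta\in(0,1/2)$ be constants to be chosen, and put

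$$
\beta=\alpha+h_2(\alpha),\qquad k=\Big\lceil\frac{2^{K+1}}{\alpha\delta}\Big\rceil,\qquad D=2k-1,
$$

where $h_2$ is the binary entropy in bits. Every requirement that $N$ be large will be independent of $n$ and of the code.

### A. The Storage Bound

We first extract access structures from arbitrary storage. Write $S_A=(S_i)_{i\in A}$. For each data realization $x$ and each $A\subseteq[K]$, choose a set $L=L_A(x)\subseteq[n]$ that maximizes

$$
q^{\delta N|L|}\,P\big(X_L=x_L\mid S_A=S_A(x)\big).
$$

Comparing $L$ with $\emptyset$ and with $L\cup T$ gives

$$
P\big(X_L=x_L\mid S_A=S_A(x)\big)\ge q^{-\delta Nn},\tag{2}
$$

$$
P\big(X_T=x_T\mid S_A=S_A(x),\,X_L=x_L\big)\le q^{-\delta N|T|}\quad\text{if }T\cap L=\emptyset.\tag{3}
$$

Since $\delta<1$, we have $L_\emptyset(x)=\emptyset$.

The tuple $(L_A(x))_A$ divides the realizations into at most $J=2^{n2^K}$ classes. The classes of probability below $1/(NJ)$ have total probability at most $1/N$. Hence some class $\Omega$ satisfies

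$$
P(\Omega)\ge\frac1{NJ},\qquad P(\text{no error}\mid X\in\Omega)\ge1-\epsilon-\frac1N.\tag{4}
$$

Fix this class and its sets $L_A$. Let $P_\Omega=P(\cdot\mid X\in\Omega)$, and define the access structures

$$
\mathcal Q_t=\{A:\ t\in L_{A'}\text{ for some }A'\subseteq A\},\qquad t\in[n].
$$

**Proposition 1.** *For large $N$,*

$$
\frac1n\sum_tc(\mathcal Q_t)\le\sigma+(K^2+1)2^K\delta .
$$

*Proof.* All entropies are taken under $P_\Omega$. Put $\nu=2^K\delta Nn$. By (2), $X_{L_A}$ has at most $q^{\delta Nn}$ possible values on $\Omega$ given $S_A$. Therefore $H(X_T\mid S_A)\le \nu$ whenever $A$ is qualified for every $t\in T$. By (4), for large $N$ and every $T$,

$$
H(X_T)\ge N|T|-\log_q(NJ)\ge N|T|-\nu .
$$

Define

$$
\Theta(A)=\sum_{i\in A}H(S_{A\setminus\{i\}})-(|A|-1)H(S_A).
$$

If $|A|\le1$, then $\Theta(A)=0$ and $A$ is not robust. If $|A|\ge2$, let $T$ be the set of records for which $A$ is robust. Han's inequality [12], conditioned on $X_T$, states that $\sum_{i\in A}H(S_{A\setminus\{i\}}\mid X_T)\ge(|A|-1)H(S_A\mid X_T)$. Thus

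$$
\begin{aligned}
\sum_{i\in A}H(S_{A\setminus\{i\}})&\ge|A|\big(H(X_T)-\nu\big)+(|A|-1)H(S_A\mid X_T)\\
&\ge H(X_T)+(|A|-1)H(S_A)-K\nu .
\end{aligned}
$$

It follows that

$$
\Theta(A)\ge N\,\#\{t:A\text{ is robust in }\mathcal Q_t\}-(K+1)\nu.\tag{5}
$$

The first two entropy estimates also give $H(S_{[K]})\ge N\,\#\{t:[K]\in\mathcal Q_t\}-2\nu$.

The polynomial $h(z)=\mathbb E\,H(S_{A_z})$, averaged over the set $A_z$, satisfies $h(0)=0$, $h'(0)=\sum_iH(S_i)$ and $h(z)-zh'(z)=\mathbb E\,\Theta(A_z)$. Integrating the derivative of $h(z)/z$ yields

$$
\sigma nN\ge\sum_iH(S_i)=H(S_{[K]})+\int_0^1\frac{\mathbb E\,\Theta(A_z)}{z^2}\,dz .
$$

The same integration, applied to $1-(1-z)^r$, yields

$$
\int_0^1\frac{P(\mathrm{Bin}(r,z)\ge2)}{z^2}\,dz=r-1\qquad(r\ge1).\tag{6}
$$

Now insert (5). By (6), the error terms total at most $(K+1)(K-1)\nu+2\nu=(K^2+1)\nu$. ∎

### B. The Broadcast Bound

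The next lemma shows that two parties who each lack a record cannot hold additive shares of a random function of it.

**Lemma 1.** *Let $U,V$ be functions of $X$, and let $T\subseteq[n]$. Suppose that for all $x\in\Omega$ and $T'\subseteq T$,*

$$
P\big(X_{T'}=x_{T'}\mid U=U(x)\big)\le\eta^{|T'|},
$$

*and that the same holds for $V$. Let $\xi_t$, $t\in T$, be independent random functions on $\mathbb F_q^N$, each with $2k$-wise independent values of mean zero and modulus one. Then, for every fixed function $\omega$ with $|\omega|\le\mathbf 1_\Omega$,*

$$
\mathbb E_\xi\sup_{|g|,|h|\le1}\Big|\mathbb E_X\Big[\omega(X)g(U)h(V)\prod_{t\in T}\xi_t(X_t)\Big]\Big|\le q^{nN/(2k)}(8k\eta)^{|T|/2}.
$$

*Proof.* The supremum is at most the operator norm of the matrix

$$
G_{uv}=\frac1{\sqrt{P_U(u)P_V(v)}}\sum_{x:\,U(x)=u,\,V(x)=v}P(x)\omega(x)\prod_{t\in T}\xi_t(x_t).
$$

Expand $\operatorname{tr}(GG^*)^k$. Its terms are indexed by a value $u$ and by sequences $x^1,\dots,x^{2k}\in\Omega$ with

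$$
U(x^1)=u,\quad V(x^2)=V(x^1),\quad U(x^3)=U(x^2),\quad\dots,\quad U(x^{2k})=u.
$$

The modulus of a term is at most the probability of its sequence under the following Markov chain: draw $x^1$ from $P$ given $U=u$, then $x^2$ given $V=V(x^1)$, and continue alternately.

A term has zero expectation unless, for every $t\in T$, each value among $x^1_t,\dots,x^{2k}_t$ occurs at least twice. In that case, for each $t$, at least $k$ steps repeat an earlier value. There are at most $4^{k|T|}$ ways to specify $k$ such steps for every $t$.

Fix one specification, and let $T^{(j)}$ be the set of records that must repeat at step $j$. Given the past, at most $(2k)^{|T^{(j)}|}$ patterns on $T^{(j)}$ are allowed. By hypothesis, the probability that $x^j$ lies in $\Omega$ and has an allowed pattern is at most $(2k\eta)^{|T^{(j)}|}$. Since $\sum_j|T^{(j)}|=k|T|$ and $u$ has at most $q^{nN}$ values,

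$$
\mathbb E\|G\|^{2k}\le\mathbb E\operatorname{tr}(GG^*)^k\le q^{nN}(8k\eta)^{k|T|}.
$$

Jensen's inequality completes the proof. ∎

**Proposition 2.** *Fix an order of the users. Let $T_i$ be the set of records $t$ for which the first $i$ users form a splittable set in $\mathcal Q_t$. For large $N$,*

$$
nR\ge\sum_{i=1}^K|T_i|-K\beta n+\log_q(1-\epsilon-2/N).
$$

*Proof.* We may assume that $R\le K$ and that the order is $1,\dots,K$. Fix $f$ and a value of the message, so that the estimates are functions $\hat f_{i,t}(S_i)$. Let $\mathcal E_i$ be the event that $\hat f_{j,t}(S_j)=f_{j,t}(X_t)$ for all $j\le i$ and $t\in T_j$. For a nontrivial additive character $\chi$ of $\mathbb F_q$,

$$
P_\Omega(\mathcal E_i)=q^{-|T_i|}\sum_{a\in\mathbb F_q^{T_i}}\mathbb E_\Omega\Big[\mathbf 1_{\mathcal E_{i-1}}\,\chi\Big(\sum_{t\in T_i}a_t\big(f_{i,t}(X_t)-\hat f_{i,t}(S_i)\big)\Big)\Big].\tag{7}
$$

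At most $q^{\beta n}$ vectors $a$ have weight at most $\alpha n$. For each of them, the expectation has modulus at most $P_\Omega(\mathcal E_{i-1})$.

Consider any other $a$. By the pigeonhole principle, there are a partition $[i]=A_1\cup A_2$ and a set $T\subseteq\operatorname{supp}a$ with $|T|\ge\alpha n/2^K$, such that $A_1$ and $A_2$ are unqualified for all $t\in T$. These choices do not depend on $f$. The set $T$ is disjoint from $L_{A_1}$ and $L_{A_2}$. By (3), the hypothesis of Lemma 1 holds with

$$
U=(S_{A_1},X_{L_{A_1}}),\qquad V=(S_{A_2},X_{L_{A_2}}),\qquad\eta=q^{-\delta N}.
$$

Expand $\mathbf 1_{\mathcal E_{i-1}}$ as an average of characters as well. Each resulting term involves only the estimates of users in $[i]$, so these estimates contribute a factor $g(U)h(V)$. For $t\in T$, put $\xi_t=\chi(a_tf_{i,t})$. Its values are $2k$-wise independent with mean zero, because polynomials of degree at most $2k-1$ interpolate arbitrary values at any $2k$ points. Condition on all other demanded functions, and absorb their factors and $\mathbf 1_\Omega$ into $\omega$.

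Bound each term by its supremum over $g$ and $h$. The total contribution of these vectors $a$ to (7) is then at most a quantity $\Delta_i(f)$ that depends on neither the decoders nor the message value. Lemma 1, (4) and the choice of $k$ give, for large $N$,

$$
\begin{aligned}
\mathbb E_f\Delta_i&\le NJ\,q^{nN/(2k)}\big(8kq^{-\delta N}\big)^{\alpha n/2^{K+1}}\\
&\le\Big(8kN2^{2^K}q^{-\alpha\delta N/2^{K+2}}\Big)^n\le\frac{q^{-Kn}}{KN}.
\end{aligned}
$$

Using also $\mathcal E_i\subseteq\mathcal E_{i-1}$, we obtain

$$
P_\Omega(\mathcal E_i)\le\min\{1,q^{\beta n-|T_i|}\}\,P_\Omega(\mathcal E_{i-1})+\Delta_i(f).
$$

Hence $P_\Omega(\mathcal E_K)\le q^{K\beta n-\sum_i|T_i|}+\sum_i\Delta_i(f)$. Correct decoding implies $\mathcal E_K$ for one of the at most $q^{nR}$ message values. Summing over these values, averaging over $f$ and using (4) gives

$$
1-\epsilon-\frac1N\le q^{nR+K\beta n-\sum_i|T_i|}+\frac1N.\qquad∎
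$$

### C. Matching the Two Bounds

It remains to compare $c$ and $d$ for a single access structure. We need the following analytic inequality, which is proved in Section IV-D.

**Lemma 2.** *Let $0<u\le m$. Let $\gamma:(0,\infty)\to[0,\infty)$ be bounded, nondecreasing and zero near $0$. Then*

$$
\int_0^\infty e^{-us}\big(1-e^{-s\gamma(s)}\big)\Big(m^2-\frac1{s^2}\Big)ds\le u\int_0^\infty e^{-us/2}\big(1-e^{-s\gamma(s)/2}\big)\frac{ds}s+\frac{(m-u)^2}u .
$$

**Proposition 3.** *For every access structure $\mathcal Q$ and every integer $m\ge1$,*

$$
m(m+1)\,d(\mathcal Q)+c(\mathcal Q)\ge2m .
$$

*Proof.* Let $r$ be the number of holders, and let $A'_z$ be $A_z$ with the holders removed. Let $p$ be the probability that $A'_z$ is qualified, and $F$ the probability that it is not splittable. Then $F\le p$ and

$$
d(\mathcal Q)=\int_0^1(1-z)^r(1-F)\,dz .
$$

A non-splittable set $A$ without holders is robust, as the partitions $\{i\}\cup(A\setminus\{i\})$ show.

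*a) No holders:* Suppose $r=0$. If $F\equiv0$, then $d=1$ and the claim holds. Otherwise $[K]$ is qualified, and

$$
m(m+1)d+c\ge1+\int_0^1\Big(m^2(1-F)+\frac F{z^2}\Big)dz\ge1+\int_0^1\min\{m^2,z^{-2}\}\,dz=2m .
$$

*b) Reduction for $r\ge1$:* The set $A_z$ is robust in three disjoint cases: it has at least two holders; it has one holder and $A'_z$ is qualified; it has no holder and is not splittable. By (6),

$$
c(\mathcal Q)\ge r+\int_0^1\Big(r(1-z)^{r-1}\frac pz+(1-z)^r\frac F{z^2}\Big)dz .
$$

Put $u=r+1$ and $j=m-u$, so that $m(m+1)/u+r-2m=j(j+1)/u$. Substitute $z=1-e^{-s}$, and regard $p$ and $F$ as functions of $s$. It suffices to prove

$$
\int_0^\infty e^{-us}F\Big(m^2+m-\frac1{z^2}\Big)ds\le\frac{j(j+1)}u+r\int_0^\infty e^{-us}p\,\frac{e^s}z\,ds.\tag{8}
$$

The left side increases with $m$, and $j(j+1)\ge0$ for all integers $j$. Hence the case $m<u$ follows from the case $m=u$, and we assume $j\ge0$. The standard bounds $1/y\le\coth y\le1/y+y/3$ give

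$$
\frac1s+\frac12\le\frac1{1-e^{-s}}\le\frac1s+\frac12+\frac s{12}.\tag{9}
$$

*c) Splitting into halves:* We use a theorem of Birnbaum, Esary and Marshall [17]. If a monotone system has independent exponential component lifetimes and survival probability $\bar G(s)$, then $-s^{-1}\ln\bar G(s)$ is nondecreasing. Take the non-holders as components, and let the system fail when the set of failed components is qualified. This gives $1-p(s)=e^{-s\lambda(s)}$, where $\lambda$ is nondecreasing and $\lambda\le K$.

The random set at parameter $s$ is distributed as the union of two independent copies at parameter $s/2$. If both copies are unqualified, their union is splittable. Thus

$$
F(s)\le1-(1-p(s/2))^2=1-e^{-s\lambda(s/2)}.
$$

Lemma 2, with $\gamma(s)=\lambda(s/2)\mathbf 1\{s\ge1/m\}$, now gives

$$
\int_{1/m}^\infty e^{-us}F\,(m^2-s^{-2})\,ds\le\frac{j^2}u+u\int_{1/(2m)}^\infty e^{-us}p\,\frac{ds}s.\tag{10}
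$$

*d) Proof of (8):* By (9),

$$
m^2+m-z^{-2}\le(m^2-s^{-2})+(m-s^{-1}),
$$

and the right side is negative for $s<1/m$. By (10) and $F\le p$, the left side of (8) is therefore at most

$$
\frac{j^2}u+\int_{1/(2m)}^\infty e^{-us}p\,\Big(\frac rs+\max\{m,1/s\}\Big)ds .
$$

Moreover, $e^s/z=e^s+1/z\ge e^s+1/s+1/2$. It remains to show that

$$
\int_{1/(2m)}^\infty e^{-us}p\,\Big(\max\{m,1/s\}-re^s-\frac r2\Big)ds\le\frac ju .
$$

Since $p$ is nondecreasing with values in $[0,1]$, it suffices to check $p=\mathbf 1\{s\ge s_0\}$ with $s_0\ge1/(2m)$. The integral is then at most

$$
e^{-us_0}\Big(\frac mu+\ln2-\frac12-e^{s_0}-\frac r{2u}\Big)\le\frac ju,
$$

because $m/u=1+j/u$ and $\ln2-\frac12<\frac14\le\frac r{2u}$. ∎

*Proof of Theorem 1(b).* When $z$ is uniform on $[0,1]$, the size of $A_z$ is uniform on $\{0,\dots,K\}$. The empty set is always splittable. Hence the average of $\sum_i|T_i|$ over all user orders equals $\sum_t\big((K+1)d(\mathcal Q_t)-1\big)$. Propositions 2, 3 and 1 give, for every $m\in[K]$,

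$$
R\ge\frac{(K+1)\big(2m-\sigma-(K^2+1)2^K\delta\big)}{m(m+1)}-1-K\beta+\frac1n\log_q(1-\epsilon-2/N).
$$

Choose $\alpha$ and $\delta$ so that $K\beta\le\theta/3$ and $(K+1)(K^2+1)2^K\delta\le\theta/3$. This fixes $D$. Choose $N_0$ large enough for Propositions 1 and 2, and so that replacing $1-\epsilon-2/N$ by $1-\epsilon$ changes the logarithm by at most $\theta/3$. The claim follows from (1). ∎

We next treat demands that are the same for all records, as in [1].

**Corollary 1.** *Fix $K$, $q$, $\sigma\in[0,K]$ and $\epsilon\in[0,1)$. Suppose that each user applies one arbitrary function $f_i:\mathbb F_q^N\to\mathbb F_q$ to all records. Let $N,n\to\infty$ with $\log n=o(N)$. Then the least rate achievable with total storage $\sigma$ and worst-case error probability at most $\epsilon$ converges to $R_K(\sigma)$.*

*Proof.* Achievability follows from Theorem 1(a). For the converse, call the first $\ell=\lceil\log_q(Nn^2)\rceil=o(N)$ symbols of a record its label. The labels are distinct with probability at least $1-1/N$. For each user and each possible label, let $f_i$ be an independent uniformly random polynomial of degree at most $D$ in the other $N-\ell$ symbols.

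We can fix distinct labels for the records, and fix the polynomials of all unused labels, so that the average success probability remains at least $1-\epsilon-1/N$. This gives a code for record-wise demands on $N-\ell$ datasets with total storage $\sigma N/(N-\ell)$. Apply Theorem 1(b) with error $(1+\epsilon)/2$, and then let $\theta\to0$. ∎

### D. Proof of Lemma 2

By rescaling $s$, we may take $u=1$ and replace $m^2$ by $\Lambda=m^2/u^2\ge1$. For $y\in(0,\infty]$, define

$$
E(y)=\int_y^\infty\frac{e^{-s}}s\,ds,\qquad B(y)=(1+y)e^{-y},\qquad C(y)=e^{-y/2},
$$

$$
g(y,v)=\frac{\Lambda B(y)}v-vE(y)-C(y),\qquad W(v)=\max_{0<y\le\infty}g(y,v)\ge0 .
$$

For $v>1$, put $s_v=\inf\{s:\gamma(s)>v-1\}$. We have

$$
e^{-s}\big(1-e^{-s\gamma(s)}\big)=\int_1^{1+\gamma(s)}se^{-vs}\,dv,
$$

and a similar formula with the exponents halved. After exchanging the order of integration, the left integral in the lemma minus the right integral becomes

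$$
\int_1^\infty g(vs_v,v)\frac{dv}v\le\int_1^\infty W(v)\frac{dv}v=:\Phi(\Lambda).
$$

We must show that $\Phi(\Lambda)\le(\sqrt\Lambda-1)^2$. Put

$$
\kappa(w)=\int_w^\infty(w^{-2}-s^{-2})e^{-s}\,ds=e^{-w}(w^{-2}-w^{-1})+E(w),\qquad\kappa(\infty)=0 .
$$

We claim that for every $\Lambda\ge1$, some $w\in(0,\infty]$ satisfies

$$
W(1)\le(\Lambda+w^{-2})(1-\Lambda^{-1/2})-\kappa(w).\tag{11}
$$

*a) The claim implies the lemma:* At $\Lambda=1$, (11) gives $B\le E+C$. Hence, for every $\Lambda$, we have $W(v)=0$ when $v\ge\Lambda$. In particular, $\Phi(1)=0$.

Let $y(v)$ be the largest maximizer in the definition of $W(v)$, and put

$$
a=\int_1^\Lambda E(y(v))\,dv,\qquad b=\int_1^\Lambda B(y(v))\frac{dv}{v^2}.
$$

The function $W$ is convex, with derivative $-\Lambda B(y(v))/v^2-E(y(v))$ almost everywhere. Therefore $W(1)=\Lambda b+a$.

The expression $B(y)/(vw)^2-E(y)$ is largest at $y=vw$, where it equals

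$$
\int_w^\infty\Big(\frac s{w^2}-\frac1s\Big)e^{-vs}\,ds\ge0 .
$$

Integrating over $v$ gives $b/w^2-a\le\kappa(w)$, which also holds for $w=\infty$. Together with (11), this gives $b\le1-\Lambda^{-1/2}$.

Finally, $\Phi$ is convex and continuous, and $\Phi(\Lambda')\ge\Phi(\Lambda)+(\Lambda'-\Lambda)b$ for all $\Lambda'\geq1$. Thus $\Phi'(\Lambda)\le1-\Lambda^{-1/2}$ almost everywhere. Integration yields $\Phi(\Lambda)\le(\sqrt\Lambda-1)^2$.

*b) A local estimate:* Write $g(y)=g(y,1)$. Then $g'(y)=-e^{-y}\psi(y)$, where

$$
\psi(y)=\Lambda y-\frac1y-\frac{e^{y/2}}2
$$

is concave. Suppose that $\psi(y_0)>0$. To the right of $y_0$, the function $g$ first decreases and then increases to $0$. Hence $g(y)\le\max\{g(y_0),0\}$ for $y\ge y_0$.

Suppose also that $\psi'(y_0)>0$ and $\rho=\psi(y_0)/\psi'(y_0)\le0.42$. Bounding $\psi$ by its tangent at $y_0$ gives, for $y\le y_0$,

$$
g(y)-g(y_0)\le e^{-y_0}\psi'(y_0)(e^\rho-1-\rho)\le0.58\,e^{-y_0}\frac{\psi(y_0)^2}{\psi'(y_0)}.\tag{12}
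$$

*c) The claim for $\Lambda\ge2$:* Define $w$ by $1-e^{-w}=\Lambda^{-1/2}$, so that $w<5/4$. The right side of (11) equals $\Lambda e^{-w}+e^{-w}/w-E(w)$, which is positive. It can be written as

$$
g(w)+e^{-w}\zeta,\qquad\zeta=e^{w/2}-(\Lambda w-1/w).
$$

By (9),

$$
1+\frac w4\le\Lambda w-\frac1w\le1+\frac{5w}{12}+\frac{w^2}{12}+\frac{w^3}{144}.
$$

We also have $1+\frac w2+\frac{w^2}8+\frac{w^3}{48}\le e^{w/2}<2$. These bounds give

$$
\zeta\ge\frac w{12}+\frac{w^2}{24}+\frac{w^3}{72},\qquad0<\psi(w)\le\frac12+\frac w6+\frac{w^2}{48}<\frac34,
$$

$$
\psi'(w)\ge\frac2{w^2}+\frac1w-\frac14\ge\frac2{w^2}+\frac2{3w}>1.8 .
$$

Thus (12) applies at $y_0=w$. For $w\le5/4$,

$$
\zeta\,\psi'(w)\ge\frac1{6w}+\frac5{36}+\frac w{18}>\frac13>0.58\,\psi(w)^2,
$$

which proves (11).

*d) The claim for $1\le\Lambda\le2$:* Here $\psi(2)>0$. Hence $W(1)=\max\{G(\Lambda),0\}$, where $G(\Lambda)=\max_{0<y\le2}g(y)$ is convex in $\Lambda$. We bound $G$ at three points using (12), noting that $g$ decreases on $[y_0,2]$. The four middle columns of values are rounded to the digits shown.

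| $\Lambda$ | $y_0$ | $E(y_0)$ | $g(y_0)$ | $\psi(y_0)$ | $\psi'(y_0)$ | Upper bound on $G(\Lambda)$ |
|---|---|---|---|---|---|---|
| $1$ | $1.8$ | $0.06471$ | $-0.00845$ | $0.0146$ | $0.694$ | $-0.008$ |
| $5/4$ | $1.4$ | $0.11622$ | $0.12699$ | $0.0288$ | $1.257$ | $0.128$ |
| $2$ | $1$ | $0.21938$ | $0.64560$ | $0.1756$ | $2.588$ | $0.650$ |

On $[1,5/4]$, take $w=\infty$. The right side of (11) is $\Lambda-\sqrt\Lambda$, which is nonnegative and convex. Its tangent at $5/4$ exceeds $-0.007$ at $\Lambda=1$ and exceeds $0.131$ at $\Lambda=5/4$. It therefore lies above the chord of $G$.

On $[5/4,2]$, take $w=3/2$. Since $E(3/2)<0.10003$, we have $\kappa(3/2)<0.0505$, so the right side of (11) exceeds $0.128$ at $\Lambda=5/4$. Its derivative is

$$
1-\tfrac12\Lambda^{-1/2}+\tfrac29\Lambda^{-3/2}\ge1-\tfrac{\sqrt3}6>0.71 .
$$

The line through the last two bounds in the table has slope $0.696$. This proves (11) and completes the proof of Lemma 2. ∎

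**Discussion.** For independent uniform data and record-wise non-linear demands, we have determined the tradeoff between total storage and broadcast rate in the limit of many datasets. Storing whole records is optimal among all storage maps, for every number of users.

The proof uses both the non-linearity of the demands and their independence across records, through Lemma 1. It therefore does not settle classical coded caching, or the case of one function per user with $n$ exponential in $N$ or larger. It also leaves open the exact rate for small $N$ and for a prescribed unequal storage profile $(\mu_1,\dots,\mu_K)$.
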